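\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\begin{center}
{\bf \Large The Number of Experiments Needed to Approximate \\ the Set of Trajectories and Integral Funnel \\ \vspace{2mm} of a Lipschitz Control System with Limited Control Resources}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\textbf{Abstract.} A nonlinear control system with $n$ states, $m$ controls and a fixed initial state is studied on a finite time interval. The controls range over a ball of $L_p$, $1<p<\infty$. The right-hand side is continuous, and only its growth bound and its Lipschitz bounds in the state and the control are known. An experiment consists in applying one admissible control and recording the full state. We determine how many experiments a deterministic procedure needs, in the worst case, to approximate the set of trajectories and the integral funnel within $\eps$. With exact records, $O(\eps^{-n})$ experiments made in $(1+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ successive stages suffice, and both bounds are optimal. If the system is also Lipschitz in time and the records have errors bounded by $\eta\le c\eps$, then the logarithm of the least number of experiments has order $(1+\eta\eps^{-2})\ln(1/\eps)$. This number is therefore polynomial in $1/\eps$ exactly when $\eta=O(\eps^2)$. For $\eta\le c\eps^2$ it equals $\eps^{-n}+\eta\,\eps^{-n-m-2}$ up to logarithmic factors.

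\section{Introduction}

The possible motions of a control system are described by its set of trajectories, by the attainable sets, which are the time sections of this set, and by the integral funnel, which is the union of the graphs of the trajectories. These sets can seldom be written down. What one can do is apply finitely many controls and compute or measure the responses. It is then a basic question how many trajectories determine all the others to a given accuracy.

When the control effort draws on a finite stock, such as fuel or energy, the controls satisfy an integral constraint and may be unbounded. For such systems, approximations with error estimates are available when the equation is affine in the control; see \cite{HHG26} and its references. For systems which are nonlinear in the control, the attainable sets were approximated by Guseinov \cite{G}. Huseyin, Huseyin and Guseinov \cite{HHG} proved that the trajectories generated by a finite grid of piecewise-constant controls approximate the whole set of trajectories and the integral funnel. Their controls depend on the system only through four discretization parameters. However, the time step comes from a compactness argument, so the number of trajectories is not estimated.

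Related questions have been studied in identification and learning. The minimax cost of recovering a Lipschitz vector field from noisy experiments, when the state can be reset, is studied in \cite{YL}. Approximation of the image of an initial set from independent random samples is treated in \cite{LTSM}, where the rate $N^{-1/n}$ appears. For deterministic Lipschitz systems in discrete time with exact observations, \cite{YNW} gives regret bounds governed by the dimension of the joint space of states and controls. In continuous time, upper regret bounds based on noisy observations of the derivative are given in \cite{THS}. For linear Markov decision processes, the number of batches of polynomial size must grow almost linearly with the number of time steps \cite{HCZ}. Bounded noise is known to force exponentially long experiments even for linear systems with a finite impulse response \cite{DTT}.

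This paper answers the question for the systems of \cite{HHG}, with no controllability assumption and with the right-hand side unknown. The difficulty is that the initial state is fixed. To examine the system near a point, one must first steer it there without knowing its equation, and steering uses the same resource as examining.

For exact records we prove that the smallest worst-case error attainable with $N$ experiments in $k$ stages lies between
\[
c\left(N^{-1/n}+\frac{c^k}{k!}\right) \quad\text{and}\quad C\left(N^{-1/n}+\frac{C^k}{k!}\right).
\]
The case $k=1$ shows that a family of controls fixed in advance, like that of \cite{HHG}, has no error estimate tending to zero in terms of the Lipschitz and growth constants alone. A slowly growing number of stages gives such an estimate, and with the optimal number of trajectories. For systems which are also Lipschitz in time we find the effect of a bounded measurement error $\eta$. If $\eta=\eps^{\alpha}$, then the least number of experiments which gives accuracy $\eps$ is
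\[
\begin{array}{ll}
\eps^{-n+o(1)} & \text{for } \alpha\ge m+2,\\[1mm]
\eps^{-(n+m+2-\alpha)+o(1)} & \text{for } 2<\alpha\le m+2,\\[1mm]
\exp\left(\Theta(\eps^{\alpha-2}\ln(1/\eps))\right) & \text{for } 1<\alpha\le 2.
\end{array}
\]
The upper estimates hold for predicting the response to every admissible control. The lower estimates hold already for approximating the final attainable set. All procedures are deterministic, and we count experiments and stages, not the computations made between them.

Section 2 describes the system and the experiments. Section 3 gives the procedure for exact records (Theorem \ref{t1}), and Section 4 gives procedures with piecewise-constant controls for inexact records (Theorem \ref{t2}). Section 5 contains the lower estimates (Theorems \ref{t3} and \ref{t4}) and the resulting two-sided bounds.

\section{The System's Dynamics and the Experiments}

Consider the control system
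\begin{equation}\label{sys}
\dot x(t)=f(t,x(t),u(t)),\quad x(0)=0,\quad t\in[0,1],
\end{equation}
where $x(t)\in\R^n$ and $u(t)\in\R^m$. For fixed $p\in(1,\infty)$ the set of admissible controls is
\[
U=\left\{u\in L_p([0,1];\R^m):\ \|u\|_p\le1\right\}.
\]
We write $|\cdot|$ for the Euclidean norm, $x^1$ for the first coordinate of $x$, and $\be$ for the first basis vector of $\R^n$ or $\R^m$. Fix $K\ge1$. The following conditions are understood to hold for all values of the arguments.

\vspace{2mm}
\textbf{2.A.} The function $f:[0,1]\times\R^n\times\R^m\to\R^n$ is continuous.

\vspace{1mm}
\textbf{2.B.} $|f(t,x,z)-f(t,x',z')|\le K(1+|z|)|x-x'|+K|z-z'|$.

\vspace{1mm}
\textbf{2.C.} $|f(t,x,z)|\le K(1+|z|)$.

\vspace{1mm}
\textbf{2.D.} $|f(t,x,z)-f(t',x,z)|\le K(1+|z|)|t-t'|$.
\vspace{2mm}

Let $\cF$ be the class of functions satisfying 2.A--2.C, and let $\cL\subset\cF$ consist of those which also satisfy 2.D. In \cite{HHG} the Lipschitz condition is local in $x$, and linear growth in $x$ is allowed. The trajectories then stay in a ball determined by the constants of the problem. Composing $f$ with the projection onto this ball, and then translating and rescaling the variables, turns every such system into a member of $\cF$ for a suitable $K$.

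The letters $c$, $C$, $\eps_0$ denote positive constants which depend only on $n,m,p,K$. Constants without an index may change from line to line.

Each $u\in U$ generates a unique trajectory $x_u^f$ of (\ref{sys}). The set of trajectories, the attainable sets and the integral funnel are
\[
X(f)=\{x_u^f:u\in U\},\qquad X(t;f)=\{x_u^f(t):u\in U\},\qquad F(f)=\{(t,x):t\in[0,1],\ x\in X(t;f)\}.
\]
We set
\[
E_u(t)=\int_0^t|u(s)|^p\,ds,\qquad \tau_u(t)=t+E_u(t),\qquad G=e^{2K}.
\]
Thus $E_u(t)$ is the resource spent by the time $t$, and $\tau_u(t)\le2$. H\"older's inequality and the bound $1+|u|\le2\dot\tau_u$ give, for $u\in U$ and $\lambda>0$,
\begin{equation}\label{clock}
\int_0^1(1+|u|)\,ds\le2,\qquad \|x_u^f\|_\infty\le2K,\qquad \int_0^t(1+|u(s)|)e^{\lambda\tau_u(s)}ds\le\frac2\lambda e^{\lambda\tau_u(t)}.
\end{equation}
The next statement is the Gronwall--Bellman inequality with the weight $K(1+|v|)$.

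\begin{proposition}\label{gron}
Let $f,g\in\cF$ and $u,v\in U$. Then
\begin{equation}\label{g1}
|x_u^f(t)-x_v^g(t)|\le G\max_{0\le\xi\le t}\left|\int_0^\xi\left[f(s,x_u^f(s),u(s))-g(s,x_u^f(s),v(s))\right]ds\right|.
\end{equation}
In particular, $\|x_u^f-x_v^f\|_\infty\le KG\|u-v\|_1$. If $x$ and $y$ solve $\dot x=g(t,x,v(t))$ on an interval, then $|x(t)-y(t)|\le G|x(s)-y(s)|$ for all $s,t$ in this interval, in either order.
\end{proposition}

Suppose that $f$ is an unknown member of a given class, $\cF$ or $\cL$, and that $\eta\ge0$ is given. An \emph{experiment} consists in choosing $v\in U$ and receiving a \emph{record}, which is an arbitrary function $\tilde x$ with $\sup_t|\tilde x(t)-x_v^f(t)|\le\eta$. A system $g$ is \emph{consistent} with this record if $\sup_t|\tilde x(t)-x_v^g(t)|\le\eta$.

A \emph{procedure} with $k$ stages and $N$ experiments is a deterministic rule of the following kind. At each stage it chooses finitely many controls, using the records of the earlier stages only. It uses at most $N$ controls in all, and at the end it returns a system $g$ of the class. It has \emph{accuracy} $\eps$ if
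\begin{equation}\label{acc}
\sup_{u\in U}\|x_u^f-x_u^g\|_\infty\le\eps
\end{equation}
for every $f$ of the class and all possible records. In that case $X(g)$, $X(t;g)$ and $F(g)$ are within Hausdorff distance $\eps$ of $X(f)$, $X(t;f)$ and $F(f)$ respectively.

Denote $V(f)=\sup\{x^1:x\in X(1;f)\}$. All our lower estimates come from the following proposition.

\begin{proposition}\label{pair}
Let $f_0,f_1$ belong to the class and have nonnegative first components. Suppose that both are consistent with all records of one complete run of a procedure of accuracy $\eps$. Then $V(f_1)-V(f_0)\le2\eps$. This remains true if the procedure is only required to return a set within Hausdorff distance $\eps$ of a prescribed one of the sets $X(f)$, $X(1;f)$, $F(f)$.
\end{proposition}

\begin{proof}
The procedure returns the same answer for both systems. The first coordinate of each trajectory is nondecreasing. Hence, on each of the three sets, $V$ is the supremum of a fixed function with Lipschitz constant $1$.
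\end{proof}

\section{Approximation of the Set of Trajectories and Integral Funnel from Exact Records}

We alternate between planning experiments with a model and replacing the model by one which is consistent with the new records. Such an alternation is used for parametric systems in \cite{MJR}, and consistent models are the basis of set membership identification \cite{MN}. The error is measured with an exponential weight, as in the classical analysis of Picard's iterations, with $\tau_u$ in place of time. We call $g$ an \emph{$(a,\lambda)$-model} of $f$ if
\[
|x_u^f(t)-x_u^g(t)|\le ae^{\lambda\tau_u(t)}\quad\text{for all } u\in U,\ t\in[0,1].
\]

The first proposition shows that few controls suffice to follow a prescribed control $w$ near every attainable point, at all times at once. Each tube of the flow of $w$ is entered as early as possible, separately for each level of the spent resource.

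\begin{proposition}\label{steer}
Let $g\in\cF$, let $w\in U$ be piecewise constant, let $\lambda\ge1$ be an integer and $0<\rho\le1$. There is a set $W(g,w,\lambda,\rho)\subset U$ of at most $C\lambda\rho^{-n}$ piecewise-constant controls with the following property. For all $u\in U$ and $t\in[0,1]$ with $E_u(t)+E_w(1)\le1$, it contains a control $v$ such that
\begin{equation}\label{st1}
v=w \text{ on } [t,1],\qquad E_v(t)\le E_u(t)+E_w(t)+\frac1\lambda,\qquad |x_v^g(t)-x_u^g(t)|\le\rho.
\end{equation}
If in addition $E_w(t)\le1/\lambda$ and $g$ is an $(a,\lambda)$-model of $f$, then
\begin{equation}\label{st2}
|x_v^f(t)-x_u^f(t)|\le\rho+9ae^{\lambda\tau_u(t)}.
\end{equation}
\end{proposition}

\begin{proof}
Consider the pairs $(u,t)$ with $E_u(t)+E_w(1)\le1$. Let $u^{[t]}\in U$ be equal to $u$ on $[0,t)$ and to $w$ on $[t,1]$. Divide the ball $|x|\le2K$ into at most $C\rho^{-n}$ sets of diameter at most $\rho/(2G)$. Sort the pairs into classes according to the set which contains $x^g_{u^{[t]}}(1)$ and the integer $\lceil\lambda E_u(t)\rceil$. There are at most $C\lambda\rho^{-n}$ nonempty classes, and we construct one control for each.

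Let $t_*$ be the infimum of the times which occur in a class. Choose a pair $(\bar u,\bar t)$ in the class with $\bar t$ so close to $t_*$ that
\[
\|\bar u^{[\bar t]}-\bar u^{[t_*]}\|_1\le2(\bar t-t_*)^{1-1/p}\le\frac{\rho}{4KG^2}.
\]
Let $v=w$ on $[t_*,1]$. On $[0,t_*)$ let $v$ consist of the averages of $\bar u$ over a partition so fine that $\|v-\bar u^{[\bar t]}\|_1\le\rho/(2KG^2)$. Jensen's inequality gives $E_v(t_*)\le E_{\bar u}(\bar t)$, so $v\in U$.

Let $(u,t)$ be any pair of the class. Then $t\ge t_*$ and $E_{\bar u}(\bar t)\le E_u(t)+1/\lambda$, which proves the first two relations in (\ref{st1}). By Proposition \ref{gron} and the definition of the class,
\[
|x_v^g(1)-x^g_{u^{[t]}}(1)|\le\frac{\rho}{2G}+\frac{\rho}{2G}=\frac\rho G.
\]
Both trajectories follow $w$ on $[t,1]$. Proposition \ref{gron}, applied backwards in time, gives the third relation.

If $E_w(t)\le1/\lambda$, then $\tau_v(t)\le\tau_u(t)+2/\lambda$. Passing from $g$ to $f$ for both $u$ and $v$, and using $1+e^2<9$, we obtain (\ref{st2}).
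\end{proof}

A \emph{refining stage} with parameters $(\lambda,\rho)$ and constant $C_0$ is a rule which assigns a finite set of controls to each $g$ of the class and has the following property. If $g$ is an $(a,\lambda)$-model of $f$, then every $g'$ of the class which is consistent with the records of these controls satisfies
\begin{equation}\label{ref}
|x_u^f(t)-x_u^{g'}(t)|\le C_0\left(\rho+\frac a\lambda e^{\lambda\tau_u(t)}\right)\quad\text{for all } u\in U,\ t\in[0,1].
\end{equation}
A consistent system always exists, since $f$ is one.

\begin{proposition}\label{iter}
Let $\delta>0$. Suppose that refining stages with parameters $(\lambda,2^\lambda\delta)$, $\lambda=1,\ldots,k$, and a common constant $C_0$ are given. Put $C_1=e^2C_0$. Start from $g=0$, carry out the stages in the order $\lambda=k,k-1,\ldots,1$, and after each stage replace $g$ by a consistent $g'$. This procedure has accuracy
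\begin{equation}\label{a0}
2C_1e^{2C_1}\delta+2K\frac{C_1^k}{k!}.
\end{equation}
\end{proposition}

\begin{proof}
The system $g=0$ is an $(a_k,k)$-model with $a_k=2K$. Since $0\le\tau_u\le2$, inequality (\ref{ref}) turns an $(a_\lambda,\lambda)$-model into an $(a_{\lambda-1},\lambda-1)$-model, where
\begin{equation}\label{rec}
a_{\lambda-1}=C_1\left(2^\lambda\delta+\frac{a_\lambda}{\lambda}\right).
\end{equation}
The last model satisfies (\ref{acc}) with $\eps=a_0$. By (\ref{rec}),
\[
a_0=\delta\sum_{\lambda=1}^k\frac{(2C_1)^\lambda}{(\lambda-1)!}+2K\frac{C_1^k}{k!},
\]
which does not exceed (\ref{a0}).
\end{proof}

\begin{theorem}\label{t1}
Let $\eta=0$. For all $N,k\ge1$ there is a procedure with at most $k$ stages and $N$ experiments whose accuracy on $\cF$ is
\[
\eps=C\left(N^{-1/n}+\frac{C^k}{k!}\right).
\]
Moreover, the values of the recorded trajectories at the time $t$ form an $\eps$-net in $X(t;f)$ for every $t\in[0,1]$. Hence their graphs form an internal $\eps$-approximation of $F(f)$.
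\end{theorem}

\begin{proof}
Call $v\in U$ \emph{rich} if the set $\{t\in I:v(t)\in O\}$ has positive measure for every open interval $I\subset(0,1)$ and every open ball $O\subset\R^m$. For fixed $I$ and $O$, the controls with this property form an open subset of $U$, because a sequence converging in $L_p$ has a subsequence converging almost everywhere. This subset is dense: multiply a given control by a number slightly less than $1$, and set it equal to the centre of $O$ on a very short subinterval of $I$. Countably many pairs $(I,O)$ suffice, so by Baire's theorem the rich controls are dense in $U$.

Suppose that $v$ is rich and $x_v^f=x_v^{g'}$. The continuous function $(t,z)\mapsto(f-g')(t,x_v^f(t),z)$ vanishes at $(t,v(t))$ for almost all $t$. It therefore has a zero in every set $I\times O$, and so
\begin{equation}\label{rich}
f(t,x_v^f(t),z)=g'(t,x_v^f(t),z)\quad\text{for all } t\in[0,1],\ z\in\R^m.
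\end{equation}

Given $g$, $\lambda$ and $\rho\le1$, replace each control of $W(g,0,\lambda,\rho)$ by a rich control within $L_1$-distance $\rho/(KG)$ of it, and apply these rich controls. Let $g$ be an $(a,\lambda)$-model of $f$. By (\ref{st2}) and Proposition \ref{gron}, for all $u$ and $t$ some applied control $v$ satisfies
\begin{equation}\label{net}
|x_v^f(t)-x_u^f(t)|\le2\rho+9ae^{\lambda\tau_u(t)}.
\end{equation}
For a consistent $g'$, relations (\ref{rich}), (\ref{net}) and Condition 2.B give
\[
|(f-g')(t,x_u^f(t),u(t))|\le2K(1+|u(t)|)\left(2\rho+9ae^{\lambda\tau_u(t)}\right).
\]
Now (\ref{g1}) and (\ref{clock}) yield (\ref{ref}) with $C_0=36KG$. We have constructed a refining stage with at most $C\lambda\rho^{-n}$ experiments.

As long as all the numbers $2^\lambda\delta$ are at most $1$, the procedure of Proposition \ref{iter} uses at most
\[
\sum_{\lambda\ge1}C\lambda(2^\lambda\delta)^{-n}\le C_2\delta^{-n}
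\]
experiments. Put $\delta=(C_2/N)^{1/n}$. If $\delta>1/2$, then $N\le C$, and the theorem holds with one arbitrary experiment and $g=0$. Otherwise use $k'=\min\{k,\lfloor\log_2(1/\delta)\rfloor\}$ stages. If $k'<k$, then
\[
\frac{C_1^{k'}}{k'!}\le e^{2C_1}2^{-k'}\le2e^{2C_1}\delta.
\]
So in all cases (\ref{a0}) gives the stated accuracy. At the last stage the right-hand side of (\ref{net}) is at most $4\delta+9e^2a_1\le Ca_0$ by (\ref{rec}). This proves the second assertion.
\end{proof}

\begin{remark}
If $f$ is known, the set $W(f,0,1,\eps)$ consists of at most $C\eps^{-n}$ piecewise-constant controls whose trajectories approximate all attainable sets and the integral funnel within $\eps\le1$.
\end{remark}

\section{Approximation from Inexact Records}

Relation (\ref{rich}) needs exact records. In this section the records have errors, the class is $\cL$, and all applied controls are piecewise constant.

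Let $\rho\le1/16$ be a negative integer power of $2$, and put $\ell=\ln(1/\rho)$, $\beta=\rho^{-1/(p-1)}$. As in \cite{G,HHG}, we truncate the controls and discretize their magnitudes and directions. Let $S_\rho$ be a $\rho$-net on the unit sphere of $\R^m$ with at most $C\rho^{1-m}$ points, and let
\[
Z=\left\{\left((1+\rho)^j-1\right)\omega:\ \omega\in S_\rho,\ j=0,1,\ldots,\ (1+\rho)^j-1\le\beta\right\}.
\]
Then $0\in Z$ and $\#Z\le C\ell\rho^{-m}$. Every $z$ with $|z|\le\beta$ can be rounded to a point $z'\in Z$ with $|z'|\le|z|$ and $|z-z'|\le2\rho(1+|z|)$.

Call a control \emph{reduced} if it takes values in $Z$ and spends a resource of at most $1-\rho$. Given $u\in U$, let $\hat u(t)$ be the rounding of $(1-\rho)u(t)$ where $|u(t)|\le\beta$, and $0$ elsewhere. Then $\hat u$ is reduced, $\tau_{\hat u}\le\tau_u$, and
\[
\|u-\hat u\|_1\le\beta^{1-p}+\rho+4\rho=6\rho.
\]
By Proposition \ref{gron}, it is enough to verify (\ref{ref}) for reduced controls, at the price of a larger $C_0$.

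\begin{proposition}\label{shift}
Let $f\in\cL$, $u\in U$ and $s,t\in[0,1]$, where $s\ge t$ or $t\ge1/2$. There is $u'\in U$ such that $E_{u'}(s)\le E_u(t)$ and $|x_{u'}^f(s)-x_u^f(t)|\le10KG|s-t|$.
\end{proposition}

\begin{proof}
If $s\ge t$, switch the control off at the time $t$. Suppose now that $h=t-s>0$ and $t\ge1/2$. The interval $[0,t]$ contains $\lfloor t/h\rfloor\ge1/(4h)$ nonoverlapping intervals of length $h$. By (\ref{clock}), the integral of $1+|u|$ over one of them, say $[\theta,\theta+h]$, is at most $8h$.

Cut this interval out. That is, put $u'(\xi)=u(\xi)$ on $[0,\theta)$, $u'(\xi)=u(\xi+h)$ on $[\theta,s)$, and $u'=0$ afterwards. On $[\theta,s]$ the function $y(\xi)=x_u^f(\xi+h)$ solves $\dot y=f(\xi+h,y,u')$, and $|y(\theta)-x_{u'}^f(\theta)|\le8Kh$. Condition 2.D and the Gronwall--Bellman inequality give $|y(s)-x_{u'}^f(s)|\le G(8Kh+2Kh)$.
\end{proof}

For small errors we measure $f$ by difference quotients. The duration of each measurement depends on the resource which is left.

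\begin{proposition}\label{small}
Let $\eta\le\rho^2$ and $\lambda\ell\rho\le1$. On $\cL$ there is a refining stage with parameters $(\lambda,\rho)$ and a constant $C_0\le C$ which uses at most $C\lambda^2\ell^3\rho^{-n}(1+\eta\rho^{-m-2})$ piecewise-constant controls.
\end{proposition}

\begin{proof}
Increasing $\eta$ to at most $2\max\{\eta,\rho^{m+2}\}$, we may assume that $q=\rho^2/\eta$ is a positive integer. Divide $[0,1]$ into cells of length $\rho$, and divide each cell into $q$ slots of length $\eta/\rho$. For $z\in Z$ and $b\in\{1,1/2,1/4,\ldots,\rho\}$ put
\[
A(z,b)=\rho\left(1+|z|+\frac{|z|^p}{b\ell}\right),\qquad d(z,b)=\frac{\eta}{A(z,b)}.
\]
Then
\begin{equation}\label{probe}
(1+|z|)\,d(z,b)\le\frac\eta\rho\le\rho,\qquad |z|^p\,d(z,b)\le\frac{b\ell\eta}{\rho}.
\end{equation}

Split $Z$ into $\lceil\#Z/q\rceil$ lists of at most $q$ elements. Split the cells into at most $3\lambda\ell$ groups of at most $1/(\lambda\ell\rho)$ cells. For each $b$, each list and each group define a control $w$ as follows. In every cell of the group, $w$ equals the $i$-th element $z$ of the list during the first $d(z,b)$ units of time of the $i$-th slot. Elsewhere $w=0$. By (\ref{probe}),
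\begin{equation}\label{Ew}
E_w(1)\le\frac{1}{\lambda\ell\rho}\cdot q\cdot\frac{b\ell\eta}{\rho}=\frac b\lambda.
\end{equation}
Apply all controls of all the sets $W(g,w,\lambda,\rho)$. Their number is at most
\[
C\ell\cdot\left(1+\ell\eta\rho^{-m-2}\right)\cdot\lambda\ell\cdot\lambda\rho^{-n},
\]
which is within the stated bound.

Let $g$ be an $(a,\lambda)$-model of $f$, let $g'\in\cL$ be consistent with the records, and let $u$ be reduced. Fix $t\in[0,1)$ and put $z=u(t)$. Since $1-E_u(t)\ge\rho$, one of the numbers $b$ satisfies $b\le1-E_u(t)<2b$. Take the cell after the one containing $t$ if $t<1/2$, and the cell before it otherwise. One of the controls $w$ built for this $b$ equals $z$ on an interval $[s,s+d)$ of that cell, where $d=d(z,b)$ and $|s-t|\le2\rho$.

Let $u'$ be given by Proposition \ref{shift}. By (\ref{Ew}) we have $E_{u'}(s)+E_w(1)\le1$ and $E_w(s)\le1/\lambda$. Also $\lambda\tau_{u'}(s)\le\lambda\tau_u(t)+2$. Proposition \ref{steer}, used for the pair $(u',s)$, gives an applied control $v$ which equals $z$ on $[s,s+d)$ and for which $y=x_v^f(s)$ satisfies
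\begin{equation}\label{near}
|y-x_u^f(t)|\le C\left(\rho+ae^{\lambda\tau_u(t)}\right).
\end{equation}

Consistency gives $\|x_v^f-x_v^{g'}\|_\infty\le2\eta$. By (\ref{probe}), both trajectories stay within $C\rho$ of $y$ on $[s,s+d]$, and $d\le\rho$. By 2.B and 2.D, their increments over this interval equal $d\,f(s,y,z)$ and $d\,g'(s,y,z)$ up to errors of at most $Cd(1+|z|)\rho$. The increments differ by at most $4\eta=4dA(z,b)$. Hence
\[
|(f-g')(s,y,z)|\le CA(z,b).
\]
Using (\ref{near}), 2.B and 2.D, we obtain
\[
|(f-g')(t,x_u^f(t),u(t))|\le C(1+|u(t)|)\left(\rho+ae^{\lambda\tau_u(t)}\right)+\frac{C\rho}{\ell}\cdot\frac{|u(t)|^p}{1-E_u(t)}.
\]
The integral of the last fraction over $[0,1]$ is $-\ln(1-E_u(1))\le\ell$. Now (\ref{g1}) and (\ref{clock}) give (\ref{ref}).
\end{proof}

For larger errors one measurement has to cover many values of the control. We then try all short sequences of values.

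\begin{proposition}\label{large}
Let $\eta\le\rho$ and $\lambda\rho\le1$. On $\cL$ there is a refining stage with parameters $(\lambda,\rho)$ and a constant $C_0\le C$ which uses at most $\exp\left(C(1+\eta\rho^{-2})\ell\right)$ piecewise-constant controls.
\end{proposition}

\begin{proof}
Put $H=1+\lfloor\eta\rho^{-2}\rfloor$, $P=(4n+4)/\rho$ and $M=\lceil P\beta^p/\rho\rceil$. Let $\Gamma$ be the uniform partition of $[0,1]$ into $M$ intervals. Consider all $w\in U$ which vanish outside an interval and consist there of at most $H$ constant pieces, with values in $Z$ and endpoints in $\Gamma$. There are at most $(M+1)^{H+1}(\#Z)^H$ of them. Apply all controls of all the sets $W(g,w,\lambda,\rho)$. Their number is at most $e^{CH\ell}$.

Let $g$ be an $(a,\lambda)$-model of $f$, let $g'\in\cL$ be consistent with the records, and let $u$ be reduced. We first simplify $u$ by the classical chattering argument, applied to $f$, $g'$ and the resource together. Divide $[0,1]$ into at most $2/\rho$ intervals on each of which $\tau_u$ increases by at most $\rho$. For such an interval $I$ with left end $s$ put
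\[
\Phi(z)=\left(f(s,x_u^f(s),z),\ g'(s,x_u^{g'}(s),z),\ |z|^p\right)\in\R^{2n+1}.
\]
The mean of $\Phi(u(\cdot))$ over $I$ lies in the convex hull of $\Phi(Z)$. By Carath\'eodory's theorem there is a $Z$-valued function $u_1$ with at most $2n+2$ constant pieces on $I$ such that $\int_I\Phi(u_1)=\int_I\Phi(u)$. This defines a reduced control $u_1$ with at most $P$ pieces and with $\tau_{u_1}\le\tau_u+\rho$.

The integrals of $1+|u|$ and $1+|u_1|$ over $I$ are at most $2\rho$. The length of $I$ is at most $\rho$, and $x_u^f$ moves by at most $2K\rho$ on $I$. Consequently the integral of $f(\cdot,x_u^f,u)-f(\cdot,x_u^f,u_1)$ has norm at most $C\rho^2$ over $I$, and at most $C\rho$ over any subinterval of $I$. By (\ref{g1}), $\|x_u^f-x_{u_1}^f\|_\infty\le C\rho$. The same holds for $g'$.

Move each switching point of $u_1$ down to the nearest point of $\Gamma$. The resulting control $u_2$ differs from $u_1$ on a set of measure at most $P/M\le\rho\beta^{-p}$. Hence $u_2\in U$, $\|u_2-u_1\|_1\le2\rho$ and $\tau_{u_2}\le\tau_u+2\rho$. Since $\lambda\rho\le1$, it is enough to prove (\ref{ref}) for $u_2$. Write $x=x^f_{u_2}$ and $\tau=\tau_{u_2}$.

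Cut $[0,1]$ at points of $\Gamma$ into $Q\le P/H+1$ windows, each containing at most $H$ pieces of $u_2$. Since $\eta/H\le\rho^2$ and $\eta\le\rho$, we have $Q\eta\le C\rho$. For a window $[s,s']$ let $w$ equal $u_2$ on it and $0$ elsewhere. Then $E_{u_2}(s)+E_w(1)\le1$ and $E_w(s)=0$. Proposition \ref{steer}, used for the pair $(u_2,s)$, gives an applied control $v$ which equals $u_2$ on the window. By (\ref{st2}), Proposition \ref{gron} and consistency,
\[
|x_v^f(\sigma)-x(\sigma)|+|x_v^{g'}(\sigma)-x(\sigma)|\le C\left(\rho+ae^{\lambda\tau(\sigma)}\right),\quad\sigma\in[s,s'].
\]
For $\xi\in[s,s']$ the increments of $x_v^f$ and $x_v^{g'}$ over $[s,\xi]$ differ by at most $4\eta$. By 2.B it follows that
\[
\left|\int_s^\xi(f-g')(\sigma,x(\sigma),u_2(\sigma))\,d\sigma\right|\le4\eta+C\int_s^\xi(1+|u_2(\sigma)|)\left(\rho+ae^{\lambda\tau(\sigma)}\right)d\sigma.
\]
Adding these inequalities over the windows and using (\ref{g1}) and (\ref{clock}), we obtain (\ref{ref}).
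\end{proof}

\begin{theorem}\label{t2}
Let $0<\eps\le\eps_0$ and $0\le\eta\le c\eps$. There is a procedure of accuracy $\eps$ on $\cL$ which has $(1+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ stages as $\eps\to0$, uses only piecewise-constant controls, and makes at most
\[
\exp\left(C(1+\eta\eps^{-2})\ln(1/\eps)\right)
\]
experiments. If $\eta\le c\eps^2$, there is such a procedure with at most
\[
C\left(\eps^{-n}+\eta\,\eps^{-n-m-2}\right)\ln^3(1/\eps)
\]
experiments.
\end{theorem}

\begin{proof}
Let $C_0\ge1$ serve for both Propositions \ref{small} and \ref{large}, and let $C_1=e^2C_0$. Let $\delta$ be the largest integer power of $2$ with $(2C_1e^{2C_1}+2K)\delta\le\eps$. Let $k$ be the least integer with $C_1^k/k!\le\delta$. Stirling's formula gives the stated asymptotics of $k$.

For small $\eps$ we then have $2^k\delta\le\delta^{1/2}$. So every pair $(\lambda,\rho)=(\lambda,2^\lambda\delta)$ with $\lambda\le k$ satisfies $\rho\le1/16$ and $\lambda\rho\ln(1/\rho)\le1$. For small $c$ the two hypotheses on $\eta$ give $\eta\le\delta$ and $\eta\le\delta^2$ respectively. Apply Proposition \ref{iter} with the stages of Proposition \ref{large} in the first case and of Proposition \ref{small} in the second. The bounds follow by summing over $\lambda$, using $k\le C\ln(1/\eps)$ in the first case and $\sum_\lambda\lambda^22^{-\lambda}<\infty$ in the second.
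\end{proof}

\begin{remark}
For $\eta>0$ finitely many measurements per experiment suffice. Values measured with error $\eta/2$ on a grid of step $\Delta$, where $K(\Delta+\Delta^{1-1/p})\le\eta/2$, define a step function which is a record with error $\eta$.
\end{remark}

\section{Lower Estimates for the Numbers of Stages and Experiments}

The estimates of this section rest on Proposition \ref{pair}. They therefore hold also for procedures which approximate only the set of trajectories, only the integral funnel, or only the final attainable set.

The first construction is a chain of locks, of which each stage can open only one. Layered examples of this kind are known in discrete time \cite{HCZ}. Here the Lipschitz condition forces each lock to be smaller than the previous one, and this produces the factorial.

\begin{theorem}\label{t3}
Let $\eta=0$, and let a procedure have $k\ge1$ stages and $N\ge1$ experiments. If it has accuracy $\eps$ on $\cF$, then $\eps\ge c^k/k!$. If it has accuracy $\eps$ on $\cL$, then $\eps\ge c^k/(k!\ln(2N))$.
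\end{theorem}

\begin{proof}
Put $h=1/(k+1)$, $q=\lceil8\ln(2N)\rceil$ and $I_j=[(j-1)h,jh]$ for $j=1,\ldots,k+1$. Divide each $I_j$ into $q$ equal cells. Let $\phi$ be the piecewise linear function which equals $0$ at the ends of the cells and $1$ at their midpoints. For a function $\sigma:[0,1]\to\{-1,1\}$ which is constant on each cell put
\[
\chi(t,z)=\phi(t)\min\left\{1,(\sigma(t)z^1)_+\right\},
\]
where $s_+=\max\{s,0\}$. For every $u$ we have $\int_{I_j}\chi(t,u(t))\,dt\le h/2$. Equality holds for the admissible control $u=\sigma\be$.

For any $N$ controls, the signs on $I_j$ can be chosen so that all these controls satisfy
\begin{equation}\label{miss}
\int_{I_j}\chi(t,u(t))\,dt\le\frac{3h}{8}.
\end{equation}
Indeed, take independent uniform signs. For fixed $u$ the $q$ integrals over the cells are independent, lie in $[0,h/(2q)]$, and have means at most $h/(4q)$. By Hoeffding's inequality \cite{H}, a sum of $q$ independent variables with values in $[0,b]$ exceeds its mean by $s$ with probability at most $\exp(-2s^2/(qb^2))$. So (\ref{miss}) fails for a given $u$ with probability at most $e^{-q/8}\le1/(2N)$.

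For $0<\gamma\le1/2$ define $\theta_0=-\gamma$, $d_0=\gamma$ and
\[
\theta_j=\theta_{j-1}+d_{j-1}e^{3h/8},\qquad d_j=d_{j-1}\left(e^{h/2}-e^{3h/8}\right).
\]
The numbers $\theta_j$ increase, and $\gamma(h/8)^j\le d_j\le\gamma$. Let
\[
f_1(t,x,z)=\min\left\{2\gamma,(x^1-\theta_{j-1})_+\right\}\chi(t,z)\,\be\quad\text{for } t\in I_j.
\]
Let $f_0=f_1$ for $t\le kh$, and $f_0=0$ on $I_{k+1}$. Both systems belong to $\cF$, and their Lipschitz constant in $t$ is at most $4\gamma q/h$. We take $\gamma=1/2$ for the class $\cF$ and $\gamma=h/(4q)$ for the class $\cL$.

Every trajectory of $f_1$ satisfies $x^1(jh)\le\theta_j+d_j$, with equality for $u=\sigma\be$. This holds for $j=0$. Assume it for $j-1$. A trajectory which enters $I_j$ with $x^1\le\theta_{j-1}$ is constant on $I_j$. For any other trajectory the difference $x^1-\theta_{j-1}$ stays below $d_{j-1}e^{h/2}\le2\gamma$, and over $I_j$ it is multiplied by $\exp\int_{I_j}\chi(t,u(t))\,dt$. This proves the claim for $j$.

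The same computation shows that (\ref{miss}) implies $x^1(jh)\le\theta_j$. In that case the trajectory is constant on $[jh,1]$, whatever the later signs are.

Now run the procedure. When it announces the controls of stage $j$, choose the signs on $I_j$ so that all of them satisfy (\ref{miss}). Their trajectories are determined by the signs on $I_1,\ldots,I_j$ and are the same for $f_0$ and $f_1$. Return these trajectories as the records. After stage $k$ choose the signs on $I_{k+1}$ arbitrarily. Both systems are consistent with the whole run, so Proposition \ref{pair} gives
\[
2\eps\ge V(f_1)-V(f_0)=d_k\left(e^{h/2}-1\right)\ge\gamma\left(\frac h8\right)^{k+1}\ge\gamma\,\frac{c^k}{k!}.
\]
Inserting the two values of $\gamma$ and decreasing $c$, we obtain both assertions.
\end{proof}

The second construction uses the integral constraint. We start from a system for which a great many ways of spending the resource are equally good, and hide a small gain along one of them.

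\begin{theorem}\label{t4}
Let $0<\eps\le\eps_0$ and $0\le\eta\le1$. If a procedure with $N$ experiments and any number of stages has accuracy $\eps$ on $\cL$, then
\[
N\ge c\,\eps^{-n},\qquad N\ge\frac{c\,\eta\,\eps^{-n-m-2}}{\ln^3(1/\eps)},\qquad \ln N\ge c\,\eta\,\eps^{-2}\ln(1/\eps).
\]
\end{theorem}

\begin{proof}
\emph{Step 1. The basic system and its perturbations.} Let
\[
f_0(z)=\kappa\left(\mu^p,\mu^{p+1},\ldots,\mu^{p+n-1}\right),\qquad\mu=\min\{|z|,3\},
\]
where $\kappa=\kappa(n,p)>0$ is so small that $|f_0|$ and the Lipschitz constant of $f_0$ are at most $1/4$. Then $V(f_0)=\kappa$. This value is attained by every control with $|u|\le3$ and $E_u(1)=1$, and we call such controls \emph{maximizing}. Run the procedure on $f_0$ with exact records. Let $u_1,\ldots,u_N$ be its controls, completed arbitrarily if there are fewer, and let $x_1,\ldots,x_N$ be their trajectories.

Let $\psi(t,x,z)$ take values in $[0,1/2]$ and have Lipschitz constant $1/2$ in each of $t$, $x$, $z$. Then $f_1=f_0+\psi\be\in\cL$. Put
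\[
J(u)=\int_0^1\psi(t,x_u^{f_0}(t),u(t))\,dt.
\]
We have $x_u^{f_1}=x_u^{f_0}+\zeta\be$, where $\zeta$ is nondecreasing, $\zeta(0)=0$ and $|\zeta(1)-J(u)|\le\zeta(1)/2$. Thus $\frac23J(u)\le\zeta(1)\le2J(u)$. If all $J(u_i)\le\eta/2$, then $f_1$ is consistent with the run. By Proposition \ref{pair}, for every maximizing control $\bar u$,
\begin{equation}\label{alt}
J(\bar u)>3\eps\quad\text{implies}\quad\max_iJ(u_i)>\frac\eta2.
\end{equation}

\emph{Step 2. A random maximizing control.} Choose $\rho\in[1200\eps,2400\eps)$ so that $M=1/(6\rho)=2^R$ with an integer $R$, and put $\ell=\ln(1/\rho)$. A \emph{block} is a subset of $\{1,\ldots,M\}$ of the form $\{(i-1)2^r+1,\ldots,i2^r\}$, where $0\le r\le R$. Take independent random variables as follows:
\begin{itemize}
\item $\alpha_1,\ldots,\alpha_n$ and, for every block $D$, a variable $\xi_D$, all uniform on $[0,1]$;
\item $\omega_1,\ldots,\omega_M$, uniform in the unit ball of $\R^m$.
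\end{itemize}
Let $\vartheta_j$ be the mean of $\xi_D$ over the $R+1$ blocks which contain $j$.

Divide $[0,1/3]$ into $n$ equal intervals. On the $i$-th of them let $\bar u=(i/n)\be$ during the first fraction $\alpha_i$ of the time, and $\bar u=0$ afterwards. Divide $[1/3,2/3]$ into $M$ cells of length $2\rho$. On the first half of the $j$-th cell let $\bar u=\vartheta_j^{1/p}\be$. On its second half, denoted by $I_j$, let $\bar u=\omega_j$. On $[2/3,1]$ let $\bar u$ be a constant which makes $E_{\bar u}(1)=1$. Then $\bar u$ is maximizing. Let $\bar x=x_{\bar u}^{f_0}$.

Let $t_j$ be the midpoint of $I_j$, and let $y_j$ be the value of $\bar x$ at the left end of $I_j$. The vectors $f_0((i/n)\be)$, $i=1,\ldots,n$, are linearly independent by the Vandermonde formula. So $\bar x(1/3)$ has a density bounded by $C$. Since $y_j-\bar x(1/3)$ is independent of $\bar x(1/3)$, the same is true of $y_j$. Also, $y_j$ does not depend on $\omega_j$. Put
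\[
\psi_j(t,x,z)=\frac12\left(\frac\rho2-|t-t_j|-|x-y_j|-|z-\omega_j|\right)_+ .
\]
For $S\subset\{1,\ldots,M\}$ the function $\psi=\sum_{j\in S}\psi_j$ is of the kind allowed in Step 1, because the terms are supported on disjoint time intervals. On $I_j$ we have $|\bar x-y_j|\le\rho/4$, so each term contributes at least $\rho^2/32$ to $J(\bar u)$. If $\#S\ge M/2$, then $J(\bar u)\ge\rho/384>3\eps$. Writing
\[
Y_{ij}=\int_{I_j}\psi_j(t,x_i(t),u_i(t))\,dt,
\]
we conclude from (\ref{alt}) that, for every outcome of the random variables,
\begin{equation}\label{must}
\max_i\sum_{j\in S}Y_{ij}>\frac\eta2\quad\text{whenever}\quad\#S\ge\frac M2.
\end{equation}

\emph{Step 3. Estimates for $Y_{ij}$.} The functions $x_i$, $u_i$ are not random, and
\begin{equation}\label{Y}
0\le Y_{ij}\le\rho\int_{I_j}\mathbf 1\{|x_i(t)-y_j|<\rho\}\,\mathbf 1\{|u_i(t)-\omega_j|<\rho\}\,dt\le\rho^2.
\end{equation}
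If $Y_{ij}>0$, then $|x_i(t_j)-y_j|<2\rho$. Therefore
\begin{equation}\label{mom}
\mathbb P(Y_{ij}>0)\le C_3\rho^n,\qquad\mathbb E\,Y_{ij}\le C_3\rho^{n+m+2}.
\end{equation}

For $0\le s\le M$ let $\cG_s$ be the $\sigma$-algebra generated by all $\alpha_i$, by $\omega_1,\ldots,\omega_s$, and by those $\xi_D$ for which $D$ meets $\{1,\ldots,s\}$. Then $Y_{ij}$ is $\cG_j$-measurable. For $s<j$ the set $\{s+1,\ldots,j\}$ contains a block $D$ with $\#D\ge(j-s)/4$. Neither $\xi_D$ nor $\omega_j$ is among the variables which generate $\cG_s$. The first coordinate of $y_j$ is an affine function of $\xi_D$ with slope $\kappa\rho\,\#D/(R+1)$. Integrating (\ref{Y}) with respect to $\xi_D$ and $\omega_j$, we get
\[
\mathbb E(Y_{ij}\mid\cG_s)\le\rho^{m+2}\,\frac{8(R+1)}{\kappa(j-s)}.
\]
Hence, with $\nu=C_4\rho^{m+2}\ell^2$ and a suitable constant $C_4$,
\[
\mathbb E\Big(\sum_{j>s}Y_{ij}\ \Big|\ \cG_s\Big)\le\frac\nu2\quad\text{for all } s\ge0.
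\]

We now use the argument of Khas'minskii's lemma \cite{Kh}. Expand the product $\prod_j(1+Y_{ij}/\nu)$. By successive conditioning, beginning with the largest index, the sum of its terms of degree $r$ has expectation at most $2^{-r}$. So the product has expectation at most $2$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{prod}
\sum_{j=1}^M\ln\left(1+\frac{Y_{ij}}{\nu}\right)\le\ln(8N)\quad\text{for all } i=1,\ldots,N.
\end{equation}

\emph{Step 4. The choice of $S$.} For $\theta\ge0$ let $S_\theta=\{j:\max_iY_{ij}\le\theta\}$. Call $\theta$ \emph{suitable} if $\mathbb P(j\notin S_\theta)\le1/4$ for all $j$. For suitable $\theta$, Markov's inequality gives $\#S_\theta\ge M/2$ with probability at least $1/2$. So for some outcome both this inequality and (\ref{prod}) hold.

By (\ref{must}), the value $\theta=0$ is not suitable. Then (\ref{mom}) gives $C_3N\rho^n>1/4$, which is the first assertion. In particular $N\ge8$ for small $\eps$.

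Let $\theta>0$ be suitable. By concavity, $\ln(1+Y/\nu)\ge(Y/\theta)\ln(1+\theta/\nu)$ for $0\le Y\le\theta$. Thus (\ref{must}) with $S=S_\theta$ and (\ref{prod}) imply
\begin{equation}\label{key}
\eta\le\frac{2\theta\ln(8N)}{\ln(1+\theta/\nu)}\le\frac{4\theta\ln N}{\ln(1+\theta/\nu)}.
\end{equation}

By (\ref{mom}), the value $\theta=\nu+4C_3N\rho^{n+m+2}$ is suitable. By the first assertion it is at most $CN\rho^{n+m+2}\ell^2$. So (\ref{key}) gives $\eta\le CN\rho^{n+m+2}\ell^2\ln N$. If $N\le\eps^{-n-m-2}$, then $\ln N\le C\ell$ and the second assertion follows. For larger $N$ it holds because $\eta\le1$.

By (\ref{Y}), the value $\theta=\rho^2$ is suitable as well. For this value and small $\eps$ we have $\ln(1+\theta/\nu)\ge\ell/2$. So (\ref{key}) gives $\ln N\ge\eta\ell/(8\rho^2)$, which is the third assertion.
\end{proof}

Since $\cL\subset\cF$, Theorems \ref{t1}, \ref{t3} and \ref{t4}, together with Stirling's formula, give the following result for exact records.

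\begin{corollary}\label{c1}
Let $\eta=0$, and let $\mathcal E(N,k)$ be the infimum of the accuracies on $\cF$ of procedures with $k$ stages and $N$ experiments. For all $N,k\ge1$,
\[
c\left(N^{-1/n}+\frac{c^k}{k!}\right)\le\mathcal E(N,k)\le C\left(N^{-1/n}+\frac{C^k}{k!}\right).
\]
In particular, $O(\eps^{-n})$ experiments in $(1+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ stages give accuracy $\eps$. Fix $\gamma\in(0,1)$ and allow only $(1-\gamma)\ln(1/\eps)/\ln\ln(1/\eps)$ stages. Then, for small $\eps$, no number of experiments gives accuracy $\eps$ on $\cF$, and at least $\exp(\eps^{-\gamma+o(1)})$ experiments are needed on $\cL$.
\end{corollary}

Theorems \ref{t2} and \ref{t4} give the corresponding result for inexact records.

\begin{corollary}\label{c2}
Let $N(\eps,\eta)$ be the least number of experiments with which accuracy $\eps$ can be reached on $\cL$, with any number of stages. For $0<\eps\le\eps_0$ and $0\le\eta\le c\eps$,
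\[
c\left(1+\frac{\eta}{\eps^2}\right)\ln\frac1\eps\le\ln N(\eps,\eta)\le C\left(1+\frac{\eta}{\eps^2}\right)\ln\frac1\eps.
\]
If moreover $\eta\le c\eps^2$, then
\[
\frac{c}{\ln^3(1/\eps)}\le\frac{N(\eps,\eta)}{\eps^{-n}+\eta\,\eps^{-n-m-2}}\le C\ln^3(1/\eps).
\]
\end{corollary}

\section*{Conclusion}

Under Conditions 2.A--2.C, the set of trajectories and the integral funnel of an unknown system with an $L_p$ constraint are determined within $\eps$ by $O(\eps^{-n})$ exactly recorded trajectories. The controls can be found in about $\ln(1/\eps)/\ln\ln(1/\eps)$ stages, and no deterministic procedure improves either bound in the worst case. Under the additional Condition 2.D, piecewise-constant controls and sampled measurements suffice, and the number of experiments is polynomial in $1/\eps$ exactly when the measurement error is $O(\eps^2)$. The logarithmic gap in Corollary \ref{c2}, the effect of randomization and the cost of the computations between the stages are not settled here.

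\end{document}
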